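# Which Aggregator Does a Pairwise Profile Justify? Minimax Guarantees for Calibrated LLM Teams

Claude

*Autonomous unpublished manuscript*

> **Abstract.** LLM teams are selected from statistics of single models and of pairs, whereas the classical argument for multiplying their probabilities requires mutual independence. We ask how accurately a team can be guaranteed to answer when only pairwise dependence is controlled, and which aggregator achieves that guarantee. For calibrated, label-symmetric members on any number of options, we determine the exact leading constant of the minimax error among symmetric rules. Averaging probabilities attains this constant on two options. It is within a factor 1.87 on four options and within 9/4 on any number, whatever the distribution of the members' outputs. The product rule and Dawid–Skene can both lose unbounded factors. For a fixed number of options, $k$ pairwise independent members with a common output law, error rate $e$ and mean Jensen–Shannon divergence $J$ have minimax error of order $e^2/(kJ)$ as $k$ grows.

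## 1. Introduction

Teng et al. (2026) select LLM teams from an offline profile with three parts: member accuracy, pairwise Yule's $Q$, and pairwise Jensen–Shannon divergence (JSD). They then combine the members by one of several rules. These include the mean of the choice distributions (Choice-Soft), their normalized product (PoE), and Dawid–Skene (DS). The rule is treated as a separate decision from the selection. This leaves a question: if a team is known only through its members and pairs, **which aggregator does that knowledge justify, and what error does it guarantee?**

The obvious candidate is PoE, which is Bayes optimal for calibrated members that are mutually independent given the answer. In the probability templates studied by Teng et al., it is also never worse than Choice-Soft. However, a pairwise profile cannot certify mutual independence. A team whose pairs are exactly independent can still be misled together with probability of order $1/k$.

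Second-moment bounds for particular voting rules are classical. They do not show whether another use of the members' probabilities would do better. We address this by constructing teams with prescribed pair distributions on which all aggregators make errors, and we match these lower bounds with explicit rules. The contributions are:

❶ **Exact Minimax Error:** We find the leading constant for every finitely supported, label-symmetric calibrated member and every number of options. It is the infimum of the guarantees of a one-parameter family of rules containing Choice-Soft.

❷ **Near-Optimality of Averaging:** Choice-Soft is asymptotically minimax on two options and within an absolute constant on any number. PoE and DS have no such guarantee.

❸ **Consequences for Selection:** For pairwise independent members, accuracy and JSD determine the achievable error up to constants depending only on the number of options. For unequal members, the relevant measure of quality is the Brier score.

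## 2. Related Work

### 2.1. Sum and Product Rules

Kittler et al. (1998) derive the product rule from conditional independence. They obtain the sum rule as an approximation for posteriors near the prior, and attribute its success to tolerance of estimation errors. Turney et al. (2003) derive the product rule for calibrated multiple-choice solvers, and Tammet et al. (2026) match pooling rules to generative situations. Error rates for mutually independent votes are studied by Berend and Kontorovich (2014). Robust aggregation under unrestricted dependence is studied by Arieli et al. (2023) and Guo et al. (2026). Our setting lies between these extremes. It yields a justification of the sum rule for exact posteriors at any distance from the prior.

### 2.2. Pairwise Dependence and Team Error

Second moments bound the error of a majority vote (Ladha, 1992; Lacasse et al., 2006; Masegosa et al., 2020). For LLMs, Turkmen et al. (2026) use a Gaussian copula, and Chen (2026) stresses that pairwise correlations can hide common failures.

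Several of our tools are borrowed. The quadratic bounds follow Olkin and Pratt (1958). Optimizing a classifier against two moments is the idea of Lanckriet et al. (2002) and of the deflection criterion in detection (Picinbono, 1995). Moment matching is a standard route to limited independence (Benjamini et al., 2012). To our knowledge, the minimax constant for calibrated teams and the near-optimality of averaging are new.

## 3. Methodology

### 3.1. Preliminaries

**Members.** The answer $Y$ is uniform on $\{1,\dots,L\}$, and $n=L-1\ge1$. A member outputs a distribution $p=(p_1,\dots,p_L)$. Its *member law* $P$ is the law of $p$, assumed finitely supported and invariant under permutations of the options. Members are *calibrated*: $\Pr(Y=y\mid p)=p_y$. Thus, given $Y=y$, the output has law
$$P_y(p)=Lp_yP(p).$$
We write $\mathbb E_y$ for expectation given $Y=y$. We exclude members that are always certain or always uniform.

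**Teams.** A team is a joint law of $Y$ and $k\ge2$ outputs $p^{(1)},\dots,p^{(k)}$. Unless stated otherwise, all members have the same law $P$. For $\rho\in[0,1]$, a team is *$\rho$-decorrelated* if
$$\operatorname{Cov}_y\big(f(p^{(i)}),f(p^{(j)})\big)\le\rho\operatorname{Var}_y f(p)$$
for all $y$, all $i\ne j$ and all real $f$. Independence always means independence given $Y$. Pairwise independent teams are $0$-decorrelated and have Yule's $Q=0$ for every pair. Put
$$\tau=\rho+\frac{1-\rho}{k}.$$

**Rules.** A *symmetric rule* maps the multiset of outputs to an option or to a tie, and commutes with permutations of the options. A tie counts as an error. Let $\operatorname{Err}(A)$ be the supremum of the error of $A$ over $\rho$-decorrelated teams, and let $\operatorname{Err}^*$ be its minimum over symmetric rules. An *arbitrary aggregator* may also randomize, use member identities, and know the team's full joint law.

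### 3.2. Profiling Signals

A member's error rate, Brier score and Brier skill are
$$e=1-\mathbb E\max_y p_y,\qquad b=1-\mathbb E\|p\|_2^2,\qquad s=1-\frac{Lb}{n}.$$
They satisfy $e\le b\le2e$ and $0<s<1$. Members break ties between their top options with private fair coins. For a pairwise independent team, let $J=\mathbb E\operatorname{JSD}(p^{(1)},p^{(2)})$, in bits. This is the population value of the index $\mathrm{HI}_{dist}$ of Teng et al.

### 3.3. Aggregation

Fix $a>-1/n$. For an output $p$, consider nonnegative arrays $x_{yw}=x_{wy}$, indexed by $y\neq w$, that vanish when $p_yp_w=0$. Let $x(p)$ be the unique maximizer of the strictly concave quadratic
$$2\sum_{y\ne w}x_{yw}-\sum_{y:\,p_y>0}\frac1{p_y}\Big[\sum_{w\ne y}x_{yw}^2+a\Big(\sum_{w\ne y}x_{yw}\Big)^2\Big].\tag{1}$$
Sums over $y\ne w$ run over ordered pairs. For $p_y>0$, define
$$d_{yw}(p)=\frac{x_{yw}+a\sum_{v\ne y}x_{yv}}{p_y}.$$
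Set $d_{yw}=2-d_{wy}$ if $p_y=0<p_w$, and $d_{yw}=1$ if $p_y=p_w=0$.

The rule $A_a$ outputs $y$ if $\sum_i d_{yw}(p^{(i)})<\sum_i d_{wy}(p^{(i)})$ for all $w\ne y$. If there is no such $y$, it declares a tie. Two cases have simple forms:

- For $a=1$, we have $x_{yw}=p_yp_w$ and $d_{yw}=1-p_y+p_w$. This is **Choice-Soft**.
- For $a=0$, we have $d_{yw}=2p_w/(p_y+p_w)$. Each pair of options is compared after renormalizing to that pair.

Finally, put
$$h_a=\mathbb E\sum_{y\ne w}x_{yw}(p),\qquad \kappa_a=\frac{(1+a)h_a}{1-(a+1/n)h_a},\qquad \kappa=\inf_{a>-1/n}\kappa_a .$$

### 3.4. Theoretical Insights

All proofs are in Appendix A.

**Theorem 3.1 (Minimax error).** *Fix a member law.*

1. *For all $k$, $\rho$ and $a$, we have $\operatorname{Err}(A_a)\le\tau\kappa_a$.*
2. *As $\tau\to0$, we have $\operatorname{Err}^*/\tau\to\kappa$.*
3. *For every $c<\kappa$ and all sufficiently small $\tau$, there is a $\rho$-decorrelated team on which every arbitrary aggregator has error at least $c\tau/2$.*

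*For $\rho=0$, both lower bounds are witnessed by pairwise independent teams.*

**Remark 1 (Role of the conventions).** By part 3, randomization, tie-breaking and knowledge of the joint law together improve the leading constant by at most a factor two.

**Theorem 3.2 (Averaging is nearly minimax).** *Let $C_2=1$, and for $L\ge3$ let*
$$C_L=\frac14\left(1+\sqrt{\frac{2(L-1)}{L-2}}\right)^2 .$$
*For every member law and all $k$ and $\rho$,*
$$\operatorname{Err}(\text{Choice-Soft})\le C_L\,\kappa\,\tau .$$
*Moreover, $\kappa=2b/s$ for $L=2$, and for $L\geq3$*
$$\frac{L-2}{L-1}\cdot\frac bs\le\kappa\le\frac{2b}{s}.\tag{2}$$

The constants decrease from $C_3=9/4$ through $C_4<1.87$ and $C_{10}=25/16$ to a limit below $1.46$.

**Remark 2 (Source of collective failure).** The lower bound in (2) uses the output law proportional to $p_yp_wP(p)$. This is the law of a member's output when the answer is $y$ and a label *sampled* from that output equals $w$. It is unchanged when $y$ and $w$ are exchanged, so no aggregator can separate the two cases. It is a calibrated counterpart of the shared wrong answer in the analysis of Teng et al.

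**Corollary 3.3 (Quality and divergence determine the error).** *On every pairwise independent team, Choice-Soft has error at most*
$$\frac{20L\,e^2}{kJ}.$$
*For all large $k$, there is a team with the same pair distributions on which every arbitrary aggregator has error at least $e^2/(6kJ)$.*

**Proposition 3.4 (Unequal members).** *Let $r$ pairwise independent members have laws $P^1,\dots,P^r$, and put $I=\sum_j s_j/b_j$.*

1. *Averaging with weights $1/b_j$ has error at most $2/I$. For $L=2$, a randomized version has error at most $1/I$.*
2. *With $k$ members of each law and $k\to\infty$, some pairwise independent team forces every arbitrary aggregator to have error at least $(c_L-o(1))/(kI)$. Here $c_2=1$, and $c_L=(L-2)/(2L-2)$ for $L\ge3$.*

**Remark 3 (Team selection).** Since $s_j/b_j=1/b_j-L/n$, the guarantee is optimized by choosing the pairwise independent candidates with the lowest Brier scores. For $L=2$, the two parts match, so the constant is exact among all aggregators.

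## 4. Examples and Extensions

We examine three questions about the scope of these results.

**RQ1 (Other aggregators).** Do PoE and DS share the guarantee of Choice-Soft?

**RQ2 (Signals).** What does JSD add to accuracy and Yule's $Q$?

**RQ3 (Robustness).** What survives for small teams, or under higher-order independence?

### 4.1. PoE and DS (RQ1)

**Proposition 4.1 (Unbounded losses).** *Let $L=2$ and $C>0$. There is a member law for which*
$$\liminf_{\tau\to0}\frac{\operatorname{Err}(\mathrm{PoE})}{\operatorname{Err}^*}\ge C.$$
*There is also a member law for which this holds for every symmetric rule that sees only the members' top answers, including DS.*

PoE loses because a few confident errors can outweigh many correct reports. DS loses because it cannot distinguish a confident answer from a guess.

### 4.2. Contribution of the Distributional Signal (RQ2)

Consider two pairwise independent teams on two options.

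| Member behavior | Accuracy | Yule's $Q$ | $J$ | $\kappa$ |
|---|---|---|---|---|
| Always 75% confident | 75% | 0 | 0.071 | 3 |
| Certain half the time, otherwise uniform | 75% | 0 | 0.156 | 1 |

Their correctness profiles coincide, but their minimax errors differ asymptotically by a factor three. The second construction in Appendix A.6 makes this factor unbounded.

The factor $L$ in Corollary 3.3 is necessary. For $L\ge3$, let a member rule out one random wrong option and spread its mass uniformly over the rest. Then $e=b=(n-1)/n$, $s=1/n^2$ and $J=(n-1)/n^2$. The bounds (7) and (8) below coincide, with $\lambda_1=0$ and $\lambda_2=n^{-3}$, and give
$$\kappa=(L-2)^2=(L-2)\,e^2/J.$$
This member also attains the lower bound in (2).

### 4.3. Small Teams and Higher Orders (RQ3)

**Proposition 4.2 (Every team size).** *For all $k$ and $\rho$, we have $\operatorname{Err}(\text{Choice-Soft})\le2b\min\{1,\tau/s\}$. Some $\rho$-decorrelated team forces every arbitrary aggregator to have error at least $\frac b6\min\{1,\rho/s\}$.*

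Choice-Soft is therefore within an absolute constant of optimal whenever $k\ge1/\rho$, with no limit taken.

**Proposition 4.3 (Every fixed even order).** *Let $L=2$ and fix an integer $t\ge1$. Over $2t$-wise independent teams, the worst-case error of Choice-Soft and the minimax error among symmetric rules are both*
$$(1+o(1))\,t!\,(\kappa/k)^t\qquad(k\to\infty).$$

## 5. Conclusion

For calibrated, label-symmetric members, pairwise decorrelation justifies averaging probabilities. It gives no comparable justification for multiplying them. On two options, averaging remains asymptotically minimax under independence of every fixed even order. The results also give the JSD signal a quantitative role beyond fixed probability templates: for pairwise independent members of given accuracy, the best guaranteed error is inversely proportional to it, up to constants depending only on $L$.

## Appendix A. Theoretical Analysis and Proofs

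### A.1. Guarantees for the Rules $A_a$

For a vector-valued function $X$, put $Z=\frac1k\sum_iX(p^{(i)})-\mathbb E_yX$. Applying $\rho$-decorrelation to linear functionals of $X$ gives
$$\mathbb E_yZZ^\top\preceq\tau\operatorname{Cov}_y(X).\tag{3}$$

*Proof of Theorem 3.1(1).* The optimality conditions for (1), together with the conventions at zero coordinates, give
$$d_{yw}+d_{wy}\ge2,\quad\text{with equality when }x_{yw}>0.\tag{4}$$
Hence $\sum_{y\ne w}x_{yw}d_{yw}=\sum_{y\ne w}x_{yw}$. Also $h:=h_a>0$, because $x=0$ violates (4) whenever $p$ has two positive coordinates. By uniqueness, $x(p)$ commutes with permutations, so $A_a$ is symmetric.

Fix $y$. Put $X=(x_{yw}/p_y)_{w\ne y}$ and $W=\mathrm{Id}+a\mathbf 1\mathbf 1^\top\succ0$, so that $d_{yw}=(WX)_w$. Label symmetry and $P_y=Lp_yP$ give
$$\mathbb E_yX=\frac hn\mathbf 1,\qquad \mathbb E_yX^\top WX=h.$$
With $\gamma=1-(a+1/n)h$, it follows that
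$$\mathbb E_yd_{yw}=1-\gamma,\qquad\operatorname{tr}\big(W\operatorname{Cov}_yX\big)=h\gamma.\tag{5}$$
Thus $\gamma\ge0$. If $\gamma=0$, then $x_{yw}=hp_y/n$ whenever $p_y>0$. Symmetry of $x$ would then force $p$ to be always uniform, which we excluded.

Suppose that $A_a$ does not output $y$. By (4), the team average of $d_{yw}$ is at least $1$ for some $w$, so $(WZ)_w\ge\gamma$. Cauchy–Schwarz gives
$$\gamma^2\le(WZ)_w^2\le(1+a)Z^\top WZ.$$
By Markov's inequality, (3) and (5), this has probability at most $\tau(1+a)h/\gamma=\tau\kappa_a$. ∎

### A.2. Hiding a Collective Failure from All Pairs

For $z\in\mathbb R^d$, let $\psi(z)$ list its monomials of degrees $1,\dots,D$.

**Lemma A.1 (Moment matching).** *Let $\mathcal L_m\subset\mathbb R^d$ be sets with $\operatorname{dist}(z,\mathcal L_m)\to0$ for every $z$. Suppose $\mu_m\to\mathbb E\psi(\zeta)$, where $\zeta$ has full support and finite moments. Then, for large $m$, some law on $\mathcal L_m$ has moment vector $\mu_m$.*

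*Proof.* The limit lies in the interior of the convex hull of $\psi(\mathbb R^d)$. Otherwise, separation would give a nonzero polynomial $g\ge0$ with $\mathbb Eg(\zeta)\le0$, contradicting full support. The limit is therefore interior to the convex hull of finitely many points $\psi(z_i)$. This property persists when the limit is replaced by $\mu_m$ and each $z_i$ by a nearby point of $\mathcal L_m$. ∎

A *type* is the empirical distribution of $k$ outputs. Permutations of the options act on outputs, types and distributions.

**Lemma A.2 (Planting).** *Fix member laws $P^1,\dots,P^r$. For each $j$, let $\nu^j_2,\dots,\nu^j_L$ be distributions on $\operatorname{supp}P^j_1$, with $\pi\nu^j_w=\nu^j_{\pi(w)}$ for every permutation $\pi$ fixing $1$. Let $G^j$ be the covariance matrix of $(\nu^j_w/P^j_1)_{w\ne1}$ under $P^j_1$, and fix $c>0$ with*
$$c\,\lambda_{\max}\Big(\sum_jG^j\Big)<n.$$
*Let $\tau\to0$, and let $T^j$ be types on $\operatorname{supp}P^j_1$ converging to $\nu^j_2$. Eventually there is a team of $r$ blocks, where block $j$ has $k$ members of law $P^j$, with these properties.*

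1. *Given $Y$, members of different blocks are pairwise independent. Two members of one block have the law of a pair that is identical with probability $\rho$ and independent otherwise.*
2. *The team's law has a mixture component of weight $c\tau$ in which $\sigma$ is a uniform permutation, $Y=\sigma(1)$, and block $j$ has type $\sigma T^j$ in uniformly random order.*

*Proof.* First work under $Y=1$. Identify $\mathbb R^d$ isometrically with the direct sum of the mean-zero subspaces of $L^2(P_1^j)$. To a tuple of types $M$, associate
$$\xi(M)=\tau^{-1/2}\big(M^j/P^j_1-1\big)_{j\le r}\in\mathbb R^d.$$
Since $\tau\to0$ and $k\sqrt\tau\ge\sqrt k\to\infty$, these points approximate every point of $\mathbb R^d$.

We seek a random $M$ with $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=\mathrm{Id}$. Give weight $c\tau$ to $\pi T$, where $\pi$ is uniform among permutations fixing $1$. Put $v_w=(\nu^j_w/P^j_1-1)_j$. This component contributes $o(1)$ to the mean and
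$$\frac cn\sum_{w\ne1}v_wv_w^\top+o(1)$$
to the second moment. The Gram matrix of the $v_w$ is $\sum_jG^j$, so $\mathrm{Id}-\frac cn\sum_wv_wv_w^\top\succ0$. The moments required of the remaining component therefore converge to those of a nondegenerate Gaussian. Lemma A.1 supplies that component.

Given $M$, order each block independently and uniformly. The condition $\mathbb E\xi=0$ gives the correct marginals. For mean-zero $f,g$ and two members $p,p'$ of one block, the second-moment condition reads
$$\tau\,\mathbb E_1[fg]=\frac1k\mathbb E_1[fg]+\Big(1-\frac1k\Big)\mathbb E_1[f(p)g(p')].$$
Hence $\mathbb E_1[f(p)g(p')]=\rho\,\mathbb E_1[fg]$. Across blocks, the corresponding expectation is zero. These identities determine the pair laws in part 1.

Finally, apply one uniform permutation to $Y$ and all outputs. This makes $Y$ uniform, preserves part 1, and gives part 2. ∎

A *confusion family* consists of distributions $\nu_{yw}=\nu_{wy}$ on $\{p\in\operatorname{supp}P:p_yp_w>0\}$, for $y\ne w$, such that $\sigma\nu_{yw}=\nu_{\sigma(y)\sigma(w)}$ for all $\sigma$. Write $G(\nu)$ for the covariance matrix of $(\nu_{1w}/P_1)_{w\ne1}$ under $P_1$.

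**Lemma A.3 (Lower bounds).** *Let $\nu^j$ be confusion families for the laws $P^j$, with $c\,\lambda_{\max}(\sum_jG(\nu^j))<n$. For small $\tau$, consider teams with the pair laws of Lemma A.2. Every symmetric rule has error at least $c\tau$ on one of them. On a single one of them, every arbitrary aggregator has error at least $c\tau/2$.*

*Proof.* Choose types $T^j\to\nu^j_{12}$ supported on $\operatorname{supp}\nu^j_{12}$. Let $T'$ be obtained from $T$ by exchanging options $1$ and $2$. It has the same limit, so Lemma A.2 applies to both $T$ and $T'$.

A symmetric rule cannot output $1$ on both $T$ and $T'$. It therefore fails on the whole planted component of one of the two teams.

Now mix the two teams equally. The pair laws are unchanged. On the planted component, the outputs have type $\sigma T$. Given $\sigma$ and the ordered outputs, $Y$ is uniform on $\{\sigma(1),\sigma(2)\}$. Every aggregator errs there with probability at least $1/2$. ∎

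### A.3. Matching the Constants

*Proof of Theorem 3.1(2) and (3).* Confusion families form a compact convex set. For each $a$, the formula
$$\nu^a_{yw}(p)=\frac{Ln}{h_a}\,x_{yw}(p)P(p)$$
defines a confusion family, whose density vector is $nX/h_a$. Put $V_a=W/(n(1+a))$. By (5),
$$\operatorname{tr}\big(V_aG(\nu^a)\big)=\frac{n\gamma}{(1+a)h_a}=\frac n{\kappa_a}.$$
The left side is bounded in $a$, so $\kappa>0$.

The closure $\mathcal V$ of $\{V_a\}$ is the set of positive semidefinite, trace-one, permutation-invariant $n\times n$ matrices. Each $G(\nu)$ is permutation-invariant, so
$$\lambda_{\max}(G(\nu))=\max_{V\in\mathcal V}\operatorname{tr}(VG(\nu)).$$
The trace is continuous, convex in $\nu$ and linear in $V$, and both sets are compact and convex. The minimax theorem (Sion, 1958) gives
$$\min_\nu\lambda_{\max}(G(\nu))=\max_{V\in\mathcal V}\min_\nu\operatorname{tr}(VG(\nu))\le\sup_a\frac n{\kappa_a}=\frac n\kappa.$$
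The inequality uses continuity of the inner minimum in $V$.

Lemma A.3, with $r=1$, now applies for every $c<\kappa$. This proves part 3 and $\liminf\operatorname{Err}^*/\tau\ge\kappa$. Part 1 gives $\operatorname{Err}^*\le\tau\kappa$. ∎

Combining Lemma A.3 with part 1 also shows that $\kappa\ge n/\lambda_{\max}(G(\nu))$ for every confusion family.

### A.4. Near-Optimality of Choice-Soft

*Proof of Theorem 3.2.* Calibration and symmetry give
$$\mathbb E_yp_y=\mathbb E_y\|p\|_2^2=1-b,\qquad\mathbb E_yp_w=b/n\quad(w\ne y).$$
The covariance matrix of $(p_w)_{w\ne y}$ has an eigenvalue $\lambda_1$ on $\mathbf 1$ and an eigenvalue $\lambda_2$ on $\mathbf 1^\perp$. Set $\lambda_2=0$ if $L=2$. Since $\operatorname{Var}_yp_y=n\lambda_1$,
$$L\lambda_1+(L-2)\lambda_2=\mathbb E_y\|p-\mathbb E_yp\|_2^2=b(1-b)-\frac{b^2}n=bs.\tag{6}$$

*Step 1: bound the error of Choice-Soft.* The margin vector $X=(p_y-p_w)_{w\ne y}$ has mean $s\mathbf 1$. Its covariance $K$ has eigenvalue $L^2\lambda_1$ once and $\lambda_2$ with multiplicity $L-2$. Failure requires $Z_w\le-s$ for some $w$.

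For a positive definite $B$ with constant diagonal, $Z_w^2\le(\operatorname{tr}B/n)\,Z^\top B^{-1}Z$. Take $B=(K+\varepsilon\,\mathrm{Id})^{1/2}$, apply Markov's inequality and (3), and let $\varepsilon\to0$. This gives
$$\operatorname{Err}(\text{Choice-Soft})\le\tau\kappa_{\rm cs},\qquad\kappa_{\rm cs}=\frac{\big(L\sqrt{\lambda_1}+(L-2)\sqrt{\lambda_2}\big)^2}{ns^2}.\tag{7}$$
By Cauchy–Schwarz and (6), $\kappa_{\rm cs}\le2b/s$. Theorem 3.1(2) gives $\kappa\le\kappa_{\rm cs}$.

*Step 2: bound $\kappa$ below.* The confusion family $\nu^{\rm cs}_{yw}=(Ln/b)\,p_yp_wP$ has densities $np_w/b$. With $\lambda=\max\{\lambda_1,\lambda_2\}$,
$$\kappa\ge\frac n{\lambda_{\max}(G(\nu^{\rm cs}))}=\frac{b^2}{n\lambda}.\tag{8}$$
For $L=2$, we have $\lambda=bs/2$, so $\kappa=\kappa_{\rm cs}=2b/s$. For $L\ge3$, (6) gives $\lambda\le bs/(L-2)$, which proves (2).

*Step 3: compare the bounds.* Let $L\ge3$, and give $\lambda_1,\lambda_2$ the weights $L/(2n)$ and $(L-2)/(2n)$. Let $\omega$ be the weight of the larger eigenvalue, and let $z^2$ be the ratio of the smaller to the larger, with $z\ge0$. Equations (6)–(8) give
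$$\sqrt{\frac{\kappa_{\rm cs}}\kappa}\le\frac{\omega+(1-\omega)z}{\omega+(1-\omega)z^2}\le\frac{1+\omega^{-1/2}}2.$$
The last inequality rearranges to $(1-\sqrt\omega)\big(\sqrt\omega-(1+\sqrt\omega)z\big)^2\ge0$. Substituting $\omega\ge(L-2)/(2n)$ gives $C_L$. ∎

### A.5. Divergence and Unequal Members

*Proof of Corollary 3.3.* Pinsker's inequality gives $\operatorname{JSD}(p,q)\ge\|p-q\|_2^2/(4\ln2)$, as recorded by Teng et al. Pairwise independence and (6) then give $J\ge bs/(2\ln2)$.

For an upper bound, JSD in bits is at most total variation distance (Lin, 1991), which is at most $(1-p_y)+(1-q_y)$. Hence $J\le2b$. Also, entropy satisfies $H(p)\ge-\log_2\|p\|_2^2$, so
$$J\le\log_2L-\mathbb EH(p)\le\log_2\big(L(1-b)\big)=\log_2(1+ns)\le\frac{ns}{\ln2}.$$
Using $n(1-s)=Lb$, we obtain
$$J=sJ+(1-s)J\le\Big(2+\frac L{\ln2}\Big)bs\le\frac52Lbs.$$

Since $e\le b\le2e$, we have $2b/s\le20Le^2/J$. Theorem 3.2 also gives
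$$\frac\kappa2\ge\frac b{4s}\ge\frac{e^2}{8\ln2\cdot J}>\frac{e^2}{6J}.$$
Apply (7) and Theorem 3.1(3). ∎

*Proof of Proposition 3.4.* Put $Z=\sum_j(p^{(j)}-\mathbb E_yp^{(j)})/b_j$. By (6), $\mathbb E_y\|Z\|_2^2=I$. Failure requires $Z_w-Z_y\ge I$ for some $w$, and hence $\|Z\|_2^2\ge I^2/2$. Markov's inequality gives the bound $2/I$.

For $L=2$, put $U=I^{-1}\sum_j(p_1^{(j)}-p_2^{(j)})/b_j$. Answer $2$ with probability $(1-U)^2/(2+2U^2)$, and answer $1$ otherwise. Under $Y=1$, $U$ has mean $1$ and variance $2/I$. The error is therefore at most $\mathbb E_1(1-U)^2/2=1/I$. The case $Y=2$ is symmetric.

For part 2, use $\nu^{\rm cs}$ in every block. By Step 2 above, $\lambda_{\max}(\sum_jG^j)$ equals $I/2$ for $L=2$ and is at most $n^2I/(L-2)$ otherwise. Apply Lemma A.3 with $\tau=1/k$. ∎

### A.6. Losses of PoE and DS

*Proof of Proposition 4.1.*

*PoE.* Take $\Lambda$ large, $\ell=2\ln\Lambda$ and $\eta=\exp(-\Lambda)$. Under $Y=1$, let $\ln(p_1/p_2)$ take the values $\Lambda,-\Lambda,\ell,-\ell$ with probabilities proportional to $1,\eta,\eta\Lambda^2,\eta$. Reflect this law under $Y=2$. The member is calibrated, and the normalizing constant $D=1+\eta(2+\Lambda^2)$ tends to $1$. Since $e=2\eta/D$, we have $\kappa\le(8+o(1))\eta$ as $\Lambda\to\infty$.

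Let $\nu$ put mass $\ell/\Lambda$ on $-\Lambda$ and the rest on $\ell$. Its mean log-odds is negative, so PoE answers $2$ on all types sufficiently close to $\nu$. Moreover,
$$\operatorname{Var}_1(\nu/P_1)\le\sum_p\frac{\nu(p)^2}{P_1(p)}\le\frac{D(\ell^2+1)}{\eta\Lambda^2}.$$
Lemma A.2 and Theorem 3.1 give
$$\liminf_{\tau\to0}\frac{\operatorname{Err}(\mathrm{PoE})}{\operatorname{Err}^*}\ge\frac{(1-o(1))\Lambda^2}{32\ln^2\Lambda},$$
which tends to infinity with $\Lambda$.

*Top answers.* Let $|p_1-p_2|$ equal $1$ with probability $\delta$ and equal $\delta$ otherwise. On two options, $s=\mathbb E(p_1-p_2)^2$ and $\kappa=(1-s)/s$. Thus $\kappa(P)\le1/\delta$.

The accuracy $q$ satisfies $0<2q-1\le2\delta$. Let $P'$ be the member law that always reports confidence $q$. Then $\kappa(P')\ge1/(4\delta^2)-1$.

Any team for $P'$ yields a team for $P$ with the same top answers. Given $Y$ and those answers, draw each output independently from $P_Y$ conditioned on its top answer. This preserves $\rho$-decorrelation, because conditional expectation does not increase variance. By Theorem 3.1, every symmetric rule using only top answers has worst-case error at least $(\kappa(P')-o(1))\tau$. Let $\delta\to0$. ∎

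### A.7. Small Teams and Higher Orders

*Proof of Proposition 4.2.* If Choice-Soft fails, the team average of $1-p_Y$ is at least $1/2$. This has probability at most $2b$. Together with (7), this proves the upper bound.

Put $\varepsilon=\frac b3\min\{1,\rho/s\}$. Given $Y=y$, for each $w\ne y$, draw all members independently from $\nu^{\rm cs}_{yw}$ with probability $\varepsilon/n$. With the remaining probability, draw them independently from
$$\frac{1-\varepsilon(1-p_y)/b}{1-\varepsilon}\,P_y(p).$$
Each member then has law $P_y$.

For a function $f$, put $c_w=\operatorname{Cov}_y(f,np_w/b)$, and let $\bar c$ be the mean of the $c_w$. The covariance of $f$ between two members is
$$\frac\varepsilon n\sum_wc_w^2+\frac{\varepsilon^2\bar c^2}{1-\varepsilon}\le\frac\varepsilon{1-\varepsilon}\cdot\frac{\lambda_{\max}(G(\nu^{\rm cs}))}n\operatorname{Var}_yf.$$
Step 2 of Appendix A.4 gives $\lambda_{\max}(G(\nu^{\rm cs}))/n\le2s/b$. Since $\varepsilon\le1/3$, the covariance is at most $\rho\operatorname{Var}_yf$.

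The components $(y,w)$ and $(w,y)$ have equal weights and identical output laws. Every aggregator therefore has error at least $\varepsilon/2$. ∎

*Proof of Proposition 4.3.* Work under $Y=1$. Let $\mathrm{He}_t$ be the monic Hermite polynomial, whose square has standard Gaussian expectation $t!$.

*Upper bound.* Each margin $p_1-p_2$ has mean $s$ and variance $s(1-s)$. Let $S$ be the standardized sum of the margins. Failure of Choice-Soft means $S\le-\sqrt{k/\kappa}$, in which case $\mathrm{He}_t(S)^2\ge(1-o(1))(k/\kappa)^t$. The expectation of $\mathrm{He}_t(S)^2$ is the same as under mutual independence, so it tends to $t!$. Apply Markov's inequality.

*Lower bound.* Use the coordinates $\xi$ of Lemma A.2, with $r=1$ and $\tau=1/k$. Choose the first axis along $\nu^{\rm cs}_{12}/P_1-1$, which has squared norm $1/\kappa$. Fix $\theta\in(0,1)$ and a symmetric rule. As in Lemma A.3, choose types $T\to\nu^{\rm cs}_{12}$ on which the rule does not output $1$. Give $T$ weight $\theta\,t!(\kappa/k)^t$.

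We complete this to a law whose moments through degree $2t$ equal those under mutual independence. The target moments converge to those of a standard Gaussian vector. In the limit, the planted component contributes $\theta t!$ to the moment of $\xi_1^{2t}$ and zero to every other moment of degree between $1$ and $2t$.

The $t$-point Gauss–Hermite law matches the Gaussian moments through degree $2t-1$. Its next moment is smaller by $t!$, because $\mathrm{He}_t$ vanishes on its support. Let $\zeta_1$ follow this law with probability $\theta$ and be standard Gaussian otherwise. Let the other coordinates of $\zeta$ be independent standard Gaussians. Then $\zeta$ has full support and has the limiting moments required of the remaining component. Lemma A.1 supplies that component.

Order the outputs uniformly. The joint law of any $2t$ members is determined by the moments of the type through degree $2t$, so they are independent. Randomly relabel the options and let $\theta\uparrow1$. Only two sequences of types, $T$ and its reflection, are needed, so the bound is uniform over symmetric rules. ∎

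## Appendix B. Limitations

The results assume exact calibration and label symmetry, which real LLMs satisfy only approximately. The decorrelation condition is stronger than a bound on Yule's $Q$, although the Choice-Soft guarantees use it only for linear functions of $p$.

The exact lower bounds hold for a fixed member law as $\tau\to0$, and we give no convergence rate. For small teams, including teams of three, all upper bounds of Section 3 and Proposition 4.2 apply, but the exact minimax error is not determined. We do not claim that $C_L$ is the best constant for $L\ge3$.

Finally, these are worst-case comparisons. They do not predict which aggregator wins on a particular benchmark.
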